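# ON THE MINIMAX ESTIMATION OF LOCATION MIXTURES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $g$ be a known square integrable density on $\mathbb R^d$. Watson and Leadbetter found the least mean integrated square error (M.I.S.E.) $J_n^*$ that a kernel estimator can have at $g$. We show that their function also governs the minimax M.I.S.E. $R_n$, over *all* estimators, for the mixtures $g*\mu$ with unrestricted mixing distribution. The relevant quantity is $1/m_n$, where $m_n$ is essentially the root of $m^2J_m^*=n$.

If $g$ is bounded, has compact support and has some positive Sobolev smoothness, then $c\le m_nR_n\le C(\log n)^{1/2}$. On the line neither bound can be improved. Under stated conditions on the tails and spectrum of $g$, we obtain the exact order $n^{-2p/(2p+d)}$ for bounded $g$ whose characteristic function decreases algebraically of degree $p$, the exact constant when it decreases exponentially, and a necessary and sufficient condition for $R_n\sim J_n^*$. In particular the minimax constant for normal mixtures is found in every fixed dimension.

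**1. Introduction.** Watson and Leadbetter [21] minimized the M.I.S.E. of $n^{-1}\sum k(x-X_i)$ over all kernels $k$, for a given density. Their result leaves open whether the minimum reflects the difficulty of the problem or only the linear form of the estimator. The question needs a class of densities, and their formula suggests one. Their optimum depends only on the modulus of the characteristic function, which is unchanged by translation and is not increased by mixing translates. We therefore study

$$R_n=\inf_{\hat f}\ \sup_\mu\ E\|\hat f-g*\mu\|^2. \tag{1.1}$$

Here $\mu$ is any probability measure on $\mathbb R^d$, $\hat f$ is any estimator based on $n$ independent observations from $g*\mu$, and $\|\cdot\|$ is the $L_2$ norm.

Davis [2] showed that the Fourier integral estimate attains the orders found in [21]. Rigollet [14] matched, from the data, the best kernel with monotone Fourier transform. Exact minimax constants are known for ellipsoids (Efroimovich and Pinsker [4], Schipper [16]) and for band-limited densities (Ibragimov and Has'minskii [7]).

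Mixtures have been treated largely one family at a time. Kim [8] and Kim and Guntuboyina [9] found the order $(\log n)^{d/2}/n$ for normal $g$. Nguyen, Nguyen, Westerhout and Guo [13] study least squares estimators, with matching lower bounds for normal and certain Student densities. For Laplace mixtures with restricted $\mu$, Gao and van der Vaart [5] obtained the Hellinger rate $n^{-3/8}$, and Rousseau and Scricciolo [15] the $L_1$ rate $n^{-2/5}$, both up to logarithms. That linear methods can have the wrong order is well known for Besov classes [3] and for convex hulls of ridge functions [18]. For gamma and Laplace densities, the exponent in Section 3 is the one Besov theory suggests. The general law and the criterion for efficiency given here appear to be new, as do the exact constants for mixtures.

Let $\Phi$ be the characteristic function of $g$, and write $d^*t=(2\pi)^{-d}dt$. The minimum found in [21], whose derivation is the same in every dimension, is

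$$J_n^*=\int\frac{|\Phi|^2(1-|\Phi|^2)}{1+(n-1)|\Phi|^2}\,d^*t .$$

We use a slight modification of the optimum kernel. For real $m>0$ let $k_m$ have Fourier transform $\kappa_m$, where

$$\kappa_m=\frac{m|\Phi|^2}{1+m|\Phi|^2},\qquad D(m)=k_m(0)=\int\kappa_m\,d^*t. \tag{1.2}$$

Then $k_m$ is real and even, $\|k_m\|^2\le D(m)\le m\|g\|^2$, $D(m)$ increases and $D(m)/m$ decreases. At every mixture, the estimator with kernel $k_n$ has M.I.S.E. at most $\int\{(1-\kappa_n)^2|\Phi|^2+\kappa_n^2/n\}\,d^*t=D(n)/n$. Together with a comparison of integrands, this gives

$$R_n\le D(n)/n,\qquad J_n^*\le D(n)/n\le J_n^*+\|g\|^2/n. \tag{1.3}$$

Since $g$ is itself a mixture, $J_n^*$ is within $\|g\|^2/n$ of the minimax risk among kernel estimators. We define $m_n$ by

$$m_nD(m_n)=n. \tag{1.4}$$

Thus $1/m_n=D(m_n)/n$ and $m_n\ge n^{1/2}/\|g\|$.

The upper bounds use the first, and sometimes the second, of the following conditions.

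**(B)** $M=\sup_x\sum_{l\in\mathbb Z^d}g(x+l)<\infty$, and $\int|t|^{2s}|\Phi|^2d^*t<\infty$ for some $0<s\le1$.

**(S)** With the same $s$, the quantity $T(m)=\{D(m)^{-1}\int|t|^{2s}\kappa_m\,d^*t\}^{1/2s}$ satisfies $T(m)^d\le CD(m)$ for $m\ge1$.

Condition (S) says that the frequencies passed by $k_m$ fill a fixed proportion of a ball. The lower bounds are applied under either of two conditions on the tails.

**(E)** $\int e^{a|x|}g(x)\,dx<\infty$ for some $a>0$.

**(A)** For some $A,\eta>0$, $g$ is smooth on $|x|>A$ and there satisfies $|\partial^{\mathbf j}g(x)|\le A^{|\mathbf j|+1}\,\mathbf j!\,|x|^{-d-\eta-|\mathbf j|}$ for every multi-index $\mathbf j$.

Condition (A) places no restriction on $g$ in a bounded region, and so holds whenever the support is compact. By Cauchy's estimates it also holds for the normal, Cauchy, radial Student, logistic, Laplace and gamma densities.

Throughout, $g$ and $d$ are fixed, and the continuous version of $g$ is used if there is one. The positive constants $c,C$ may depend on $g$, $s$ and fixed parameters $\epsilon,\delta$, but never on $n$, $m$ or $\mu$.

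Section 2 contains the general bounds. Algebraic decrease is treated in Section 3, and faster decrease in Section 4.

**2. Minimax M.I.S.E. estimation.** In 2A we bound the risk of every estimator from below, and in 2B that of a least squares estimate from above. The bounds are compared in 2C.

2A. *A lower bound for all estimators.* Write $Q_L=[-L,L]^d$ and $\tau(L)=\int_{x\notin Q_L}g$.

THEOREM. *Let $0<\epsilon<1$. There are constants $C,L_0$ such that, for $n\ge2$ and $m>0$,*

$$R_n\ge(1-\epsilon)D(m)/n \tag{2.1}$$

*in each of the following cases:*

(a) $n\ge Cm\{1+L^dD(m)+n\tau(L)\}$ *for some* $L\ge L_0$;

(b) *condition* (A) *holds and* $n\ge Cm\{D(m)+(\log n)^d\}$.

PROOF. We apply the van Trees argument [6] to mixtures with finitely many variable atoms. Write $D=D(m)$ and fix a small $\delta>0$. Take $L_0>1$ with $\tau(L_0)\le\delta$, and with $L_0>A$ in case (b). In case (a) put $K=1$. In case (b) put $L=L_0$, $q=\lceil\log n\rceil$ and $K=(\lceil2dA/\delta\rceil q)^d$. Define $W$, $\ell$ and $N$ by

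$$W=(2\ell)^d=\max\{(2L/\delta)^d,\ K/(\delta D)\},\qquad N=\lceil WD/\delta\rceil .$$

Then $\delta\ell\ge L$ and $N\le C(K+L^dD)$.

For independent uniform points $y,y'$ of $Q_\ell$ we have $Ek_m(y-y')^2\le D/W$. Hence we can fix $y_1,\dots,y_N\in Q_\ell$ with

$$\sum_{i,j}k_m(y_i-y_j)^2\le ND^2+N^2D/W. \tag{2.2}$$

Put $g_i=g(\cdot-y_i)$. Let $w$ be the uniform density on $Q_{(1+2\delta)\ell}$. Let $w_1$ be the density proportional to $(1+|x|)^{-d-\eta}$, with $\eta=1$ in case (a). Consider the mixtures

$$f_\theta=\sum_i\theta_ig_i+\delta\,g*w_1+\Big(1-\delta-\sum_i\theta_i\Big)g*w .$$

Give the $\theta_i$ independent priors with density $(2N/\delta)\sin^2(\pi N\theta/\delta)$ on $[\delta/N,2\delta/N]$.

For $a\in\mathbb R^N$ write $g_a=\sum a_ig_i$. Suppose that $\sum a_i=0$, and let $S_a$ be the derivative, in the direction $a$, of the logarithm of the joint density of $\theta$ and the sample. The support of $f_\theta$ does not depend on $\theta$, and the prior vanishes on the boundary. For an estimator of finite risk and any $e\in L_2$, integration by parts and a direct calculation give

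$$E[\langle\hat f-f_\theta,e\rangle S_a]=\langle g_a,e\rangle,\qquad ES_a^2=nE\int\frac{g_a^2}{f_\theta}+\frac{4\pi^2N^2}{\delta^2}|a|^2. \tag{2.3}$$

On $Q=Q_{(1+\delta)\ell}$ we have $f_\theta\ge(1-3\delta)(1-\delta)(1+2\delta)^{-d}/W$. It remains to bound the part of the integral in (2.3) outside $Q$.

In case (a), let $F=\{a:\sum a_i=0\}$. Since $g_a^2\le(\sum a_i^2g_i)(\sum g_i)$ and $f_\theta\ge(\delta/N)\sum g_i$, that part is at most $N\tau(L)|a|^2/\delta$.

In case (b), divide $Q_\ell$ into $\lceil2dA/\delta\rceil^d$ equal cubes. Let $F$ consist of those $a$ for which $\sum a_iP(y_i)=0$ whenever $P$ is, on each cube, a polynomial of degree less than $q$. For $x\notin Q$ and $y\in Q_\ell$ we have $|x-y|\ge\max\{\delta\ell,\ c(1+|x|)\}$. Expand $y\mapsto g(x-y)$ about the center of each cube. There are at most $d^q$ multi-indices of order $q$, and the cubes have half-side at most $\delta\ell/(2dA)$. By (A) the Taylor remainder is therefore at most $C2^{-q}(1+|x|)^{-d-\eta}$. Thus for $a\in F$ and $x\notin Q$,

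$$|g_a(x)|\le C2^{-q}N^{1/2}|a|(1+|x|)^{-d-\eta}.$$

Also $f_\theta\ge\delta g*w_1\ge c(1+|x|)^{-d-\eta}$. The part outside $Q$ is then at most $C4^{-q}N|a|^2\le CN|a|^2/n$.

In both cases $F$ has codimension at most $K$, and

$$ES_a^2\le\alpha\|g_a\|^2+\beta|a|^2\qquad(a\in F).$$

Here $nW\le\alpha\le nW(1+O(\delta))$, with an implied constant depending only on $d$. We have $\beta=CN(N+n\tau(L))$ in case (a), and $\beta=CN^2$ in case (b).

Diagonalize the form $\|g_a\|^2$ on $F$, with eigenvalues $\lambda_j'$. The functions $g_a$ belonging to the eigenvectors are orthogonal. By (2.3) and the inequalities of Schwarz and Bessel,

$$R_n\ge\sum_j\lambda_j'/(\alpha\lambda_j'+\beta).$$

Since $|\Phi|^2\ge\kappa_m/m$, the form $\|g_a\|^2$ on $\mathbb R^N$ dominates that of the non-negative definite matrix $(k_m(y_i-y_j)/m)$. Let $\lambda_j$ be the eigenvalues of this matrix. Interlacing, followed by Schwarz's inequality, gives

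$$R_n\ge\sum_j\frac{\lambda_j}{\alpha\lambda_j+\beta}-\frac K\alpha\ge\frac{(\sum\lambda_j)^2}{\alpha\sum\lambda_j^2+\beta\sum\lambda_j}-\frac K\alpha .$$

Now $\sum\lambda_j=ND/m$, and $m^2\sum\lambda_j^2$ is bounded by (2.2). Hence

$$R_n\ge\frac{D}{\alpha(D/N+1/W)+\beta m/N}-\frac K\alpha .$$

Our choices give $\alpha(D/N+1/W)\le n(1+O(\delta))$ and $K/\alpha\le\delta D/n$. If the constant in (a) or (b) is large enough, then $\beta m/N\le\delta n$. Taking $\delta$ small proves (2.1).

2B. *The least squares estimate.* Assume (B). Let $j_n=\lceil s^{-1}\log_2n\rceil$, and let $\mathcal G$ be the lattice $2^{-j_n}\mathbb Z^d$. Let $\mathcal M$ be the countable set of probability measures with finitely many atoms, all in $\mathcal G$, and rational weights. Write $P$ for the law with density $f=g*\mu$, $P_n$ for the empirical measure, and $\nu_n=P_n-P$.

The estimate $\tilde f_n$ is the first member of $g*\mathcal M$, in a fixed enumeration, that minimizes $\|h\|^2-2P_nh$ to within $n^{-3}$. Let $\tilde R_n$ be its maximum M.I.S.E. over all $\mu$, so that $R_n\le\tilde R_n$.

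THEOREM. *Let* (B) *hold, and write $D=D(m)$. For all large $n$ and all $m\ge1$,*

$$\tilde R_n\le C\Big\{\frac Dn+\Big(\frac{D\log n}{mn}\Big)^{1/2}+\frac{D^{1/2}\log n}n\Big\}. \tag{2.4}$$

*If* (S) *also holds, then*

$$\tilde R_n\le C\Big\{\frac Dn+\frac1m+\frac{D^{1/2}(\log n)^2}n\Big\}. \tag{2.5}$$

*If* (S) *holds and $D(m)=O(m^{1/8})$, then for each $\epsilon>0$, all large $n$ and all $m\ge n^{1/2}$,*

$$\tilde R_n\le(1+\epsilon)D/n+C_\epsilon/m. \tag{2.6}$$

The proof rests on two lemmas. The first uses the offset symmetrization of Liang, Rakhlin and Sridharan [11] to reduce the problem to a Gaussian small ball probability. The connection between such probabilities and the size of convex sets goes back to Kuelbs and Li [10]. We need three facts about a standard normal vector $\xi$ in $\mathbb R^n$ and a closed symmetric convex set $\mathcal K$ of positive probability.

(i) A vector $\xi'$ having the law of $\xi$ conditioned on $\mathcal K$ can be coupled with $\xi$ so that $E|\xi-\xi'|^2\le-2\log\Pr(\xi\in\mathcal K)$ (Talagrand [19]).

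(ii) This vector has mean zero and covariance at most the identity (Brascamp and Lieb [1]).

(iii) The probability that $\xi$ lies in each of countably many symmetric slabs is at least the product of their probabilities (Šidák [17]).

Put $Z_z(u)=n^{-1}\sum z_iu(X_i)$. For a bounded function $r$ and $\lambda>0$ define

$$\mathcal K=\{z:\sup_{y\in\mathcal G}|Z_z(r(\cdot-y))|\le\lambda\},\qquad H_r(\lambda)=-E\log\Pr(\xi\in\mathcal K\mid X_1,\dots,X_n),$$

where $\xi$ is independent of the sample. Below, $\sigma$ ranges over $\mathcal M-\mathcal M$.

LEMMA 1. *Let $\psi,k\in L_2$, with $|\psi|\le B_0$, and put $r=\psi-k*\psi$. For $\delta>0$,*

$$E\sup_\sigma\{2\nu_n(\psi*\sigma)-\delta\|\psi*\sigma\|^2\}\le C\{\lambda+(\|k\|^2+H_r(\lambda))/n\}, \tag{2.7}$$

*where $C$ depends only on $\delta$, $B_0$ and $M$.*

PROOF. Write $u=\psi*\sigma$ and $c_0=\delta/(4M)$. Since $Pu^2\le M\|u\|^2$, the expression in braces on the left is at most

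$$\nu_n(2u+c_0u^2)-c_0(P+P_n)u^2-\tfrac12\delta\|u\|^2 .$$

By Jensen's inequality we may replace $P$ by the empirical measure of an independent copy of the sample. Exchanging observations between the samples leaves the last two terms unchanged. So, with independent random signs $\varepsilon_i$, the left side of (2.7) is at most

$$2E\sup_\sigma\Big\{n^{-1}\sum\varepsilon_i(2u+c_0u^2)(X_i)-c_0P_nu^2-\tfrac14\delta\|u\|^2\Big\}.$$

The map $u\mapsto2u+c_0u^2$ is Lipschitz on $|u|\le2B_0$. The contraction principle, which permits an added term not involving the signs [12], replaces it by $u$ times its Lipschitz constant. Jensen's inequality then replaces $\varepsilon_i$ by $(\pi/2)^{1/2}\xi_i$. We obtain the bound

$$2E\sup_\sigma\{CZ_\xi(u)-c_0P_nu^2-\tfrac14\delta\|u\|^2\}. \tag{2.8}$$

Fix the sample, take $\xi'$ as in (i), and put $U=n^{-1}\sum\xi_i'k(X_i-\cdot)$. Since $u=k*u+r*\sigma$,

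$$Z_\xi(u)=Z_{\xi-\xi'}(u)+Z_{\xi'}(k*u)+Z_{\xi'}(r*\sigma)\le|\xi-\xi'|(P_nu^2/n)^{1/2}+\|U\|\,\|u\|+2\lambda .$$

The supremum in (2.8) is thus at most $C(|\xi-\xi'|^2/n+\|U\|^2+\lambda)$. By (ii), $E\|U\|^2\le\|k\|^2/n$, and (i) completes the proof.

LEMMA 2. *Suppose that $|r|\le B$, $\|r\|^2\le b$, and $\|r(\cdot-y)-r\|^2\le4b(T|y|)^{2s}$ for all $y$. Let $j_0$ be an integer, $0\le j_0\le j_n$, with either $2^{j_0}\ge T$ or $j_0=j_n$. Put $I=j_n-j_0+1$. For each integer $q\ge1$ there is a $\lambda$ with*

$$\lambda\le C\{(qb/n)^{1/2}+BI(q+I)/n\},\qquad H_r(\lambda)\le C2^{dj_0}e^{-q},$$

*where $C$ depends only on $d$, $s$ and $M$.*

PROOF. Let $\mathcal V_0$ consist of the translates of $r$ by $2^{-j_0}\mathbb Z^d$. For $1\le i<I$, let $\mathcal V_i$ consist of the differences $r(\cdot-y)-r(\cdot-y^-)$, where $y\in2^{-j_0-i}\mathbb Z^d$ and $y^-$ is $y$ rounded down to the next coarser dyadic lattice. Each translate of $r$ by $\mathcal G$ is a sum of one member from each $\mathcal V_i$.

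Put $b_i=4db\,4^{-is}$. Members of $\mathcal V_i$ satisfy $|v|\le2B$ and $\|v\|^2\le b_i$. By (B), $\sum_{y\in2^{-j}\mathbb Z^d}f(x+y)\le2^{jd}M$ for $j\ge0$. For $i\ge1$, $\mathcal V_i$ consists of the translates of $2^d$ functions by the coarser lattice. Hence for every $i$, and whatever $\mu$ may be,

$$Pv^2\le Mb_i\quad(v\in\mathcal V_i),\qquad\sum_{v\in\mathcal V_i}Pv^2\le2^{(j_0+i)d}Mb_i. \tag{2.9}$$

Set

$$q_i=q+di,\qquad a_i=Mb_i+4B^2q_i/n,\qquad\lambda_i^2=2eq_ia_i/n .$$

Then $\lambda=\sum_{i<I}\lambda_i$ has the stated size.

Expand a power of $P_nv^2$, and separate the terms in which the last index repeats an earlier one. Induction gives $E(P_nv^2)^{q_i}\le a_i^{q_i-1}Pv^2$ for $v\in\mathcal V_i$. Further, for every $x>0$,

$$-\log\Pr(|\xi_1|\le x)\le2(2q_i/x^2)^{q_i},$$

because the left side is at most $2e^{-x^2/2}$ for $x\ge1$, and at most $2/x^2$ for $x\le1$. Given the sample, $Z_\xi(v)$ is normal with variance $P_nv^2/n$. Therefore

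$$-E\log\Pr(|Z_\xi(v)|\le\lambda_i\mid X_1,\dots,X_n)\le2e^{-q_i}Pv^2/a_i .$$

The intersection of all these slabs lies in $\mathcal K$. By (iii) and (2.9), $H_r(\lambda)\le2\sum_i2^{(j_0+i)d}e^{-q-di}$, as required.

PROOF OF THE THEOREM. By (B), $\|g(\cdot-y)-g\|\le C|y|^s$. Hence there is $f'\in g*\mathcal M$ with $\|f'-f\|\le C/n$. Put $h=\tilde f_n-f'$. Comparing the criterion at $\tilde f_n$ and at $\tilde f_n-h/n$ gives

$$(2-1/n)\|h\|^2\le2\nu_nh+2\langle f-f',h\rangle+n^{-2}.$$

For $0<\delta<\frac14$ and $n\ge1/\delta$ it follows that

$$\|\tilde f_n-f\|^2\le\frac{1+\delta}{1-3\delta}\sup_\sigma\{2\nu_n(g*\sigma)-(1+\delta)\|g*\sigma\|^2\}+Cn^{-2}. \tag{2.10}$$

Let $r=g-k_m*g$. Its transform $\Phi/(1+m|\Phi|^2)$ has squared modulus at most $\kappa_m/m$. Lemma 2 therefore applies with $b=D/m$, $T=T(m)$ and $B=M+\|g\|D^{1/2}\le CD^{1/2}$.

Apply Lemma 1 to (2.10), with $\psi=g$ and $k=k_m$. The choice $j_0=j_n$, $q=dj_n$ in Lemma 2 gives (2.4). Under (S), take instead the least admissible $j_0$. Then $2^{dj_0}\le CD$ and $I\le C\log n$, and the choice $q=1$ gives (2.5).

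Now suppose also that $D(m)=O(m^{1/8})$. The set where $|\Phi|^2\ge1/m$ has $d^*t$-measure at most $2D(m)$, so $|\Phi|^{1/2}$ is integrable. The transform of $r$ has modulus at most $m^{-1/4}|\Phi|^{1/2}$. We may therefore take $B=Cm^{-1/4}$.

Since $\|r*\sigma\|\le\|g*\sigma\|$, the supremum in (2.10) is at most

$$\|k_m*\nu_n\|^2+\sup_\sigma\{2\nu_n(r*\sigma)-\delta\|r*\sigma\|^2\}.$$

The first term has mean at most $D/n$. To the second apply Lemma 1 with $\psi=r$ and $k=0$. In Lemma 2 use the least admissible $j_0$, and a constant $q$ so large that $H_r(\lambda)$ contributes at most $\delta D/n$. The mean of the second term is then at most

$$\delta D/n+C(D/mn)^{1/2}+Cm^{-1/4}(\log n)^2/n .$$

For large $n$ and $m\ge n^{1/2}$ this is at most $3\delta D/n+C/m$. Taking $\delta$ small proves (2.6).

2C. *The order of the minimax risk.* The following condition says, roughly, that $\Phi$ decreases no faster than exponentially:

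$$D(m)\ge c(\log m)^d\quad\text{for large }m. \tag{2.11}$$

THEOREM. *Let* (B) *hold. Under* (A) *or* (E), *for large $n$,*

$$c(\log n)^{-d}\le m_nR_n\le C\log n. \tag{2.12}$$

*Under* (A) *and* (2.11), *and in particular when $g$ has compact support,*

$$c\le m_nR_n\le C(\log n)^{1/2}. \tag{2.13}$$

*There is a compactly supported $g$ on the line, satisfying* (B), *for which $\limsup m_nR_n/(\log n)^{1/2}>0$.*

No monotonicity or regular behavior of $|\Phi|$ is assumed. Under the conditions of (2.12),

$$J_n^*=n^{-a+o(1)}\quad\text{implies}\quad R_n=n^{-1/(2-a)+o(1)}. \tag{2.14}$$

Section 3 shows that the lower bound in (2.13) is also attained.

PROOF. The upper bounds are (2.4) with $m=m_n$. For the lower bounds use (2.1) with $m=m_n/(\Lambda\log^dn)$ and $m=m_n/\Lambda$ respectively, where $\Lambda$ is a large constant, and note that $D(m)\ge(m/m_n)D(m_n)$. Under (E), take $L$ to be a multiple of $\log n$ for which $n\tau(L)\le1$.

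We next verify (2.11) when $g$ vanishes for $|x|>L$. For a unit vector $e$, the function $e^{iLz}\Phi(ze)$ is bounded by 1 in the upper half plane and is at least $e^{-2Lv}$ at $z=iv$. Poisson's inequality for the logarithm of its modulus gives

$$\int_0^v-\log|\Phi(ue)|\,du\le2\pi Lv^2.$$

So $|\Phi(ue)|^2\ge e^{-8\pi Lv}$ on at least half of $[0,v]$. Take $v=(\log m)/(8\pi L)$ and integrate over $e$ to obtain (2.11).

For the last assertion, let $\chi$ be an infinitely differentiable density supported in $[0,1]$. Let $g$ be proportional to $\sum_{j\ge1}2^{-j}\chi(x/w_j)$, where $w_1=1$ and the $1/w_j$ are increasing integers. The normalizing factor lies in $[1,2]$, and (B) holds with $s=\frac12$.

At stage $j$ put $n=w_j^{-2}$. Write $g=g'+g''+g'''$ for the earlier terms, the $j$th term and the later terms. Since $g'$ is smooth, the $w_j$ can be chosen successively so small that, for $j\ge2$:

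1. $b=\|g''\|^2=n^{-1/2+o(1)}$ and $\|g'''\|\le1/n$;
2. the part of $g'$ at frequencies above $n^{1/8}$ has norm at most $1/n$;
3. the translates $g'(\cdot-y)$, $0\le y\le1$, lie within $1/n$ of one space of dimension $O(n^{1/8})$, obtained by truncating Fourier series on $[0,2]$.

Then $D(m)\le n^{1/8}+Cmb$, and so $1/m_n\le C(b/n)^{1/2}$.

Put $N=\lceil\Lambda(nb/\log n)^{1/2}\rceil=n^{1/4+o(1)}$. Among the $n^{1/2}$ multiples of $w_j$ in $[0,1)$, greedy selection gives $\exp(cN\log n)$ sets of $N$ points, any two of which share at most $N/2$ points. The uniform distributions on distinct sets satisfy

$$b/N\le\|g''*(\mu-\mu')\|^2\le2b/N .$$

By property 3, the functions $g'*\mu$ are covered by $\exp(Cn^{1/8}\log n)$ balls of radius $2/n$. Retain only the sets belonging to a ball that contains the most. With a smaller $c$, independent of $\Lambda$, there remain $\exp(cN\log n)$ sets when $j$ is large.

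Average each retained $\mu$ with the uniform distribution on $[-1,2]$. The resulting mixtures agree outside $[0,2]$ and are at least $\frac16$ on it. Their squared distances are of order $b/N$, and their Kullback–Leibler divergences are at most $Cb/N$. Since $nb/N\le\Lambda^{-2}N\log n$, Fano's inequality [20] gives, for large $\Lambda$,

$$R_n\ge cb/N\ge c'(b\log n/n)^{1/2}.$$

This completes the proof.

EXAMPLE. For the uniform density on a cube, $\Phi$ is a product of factors $\sin t_i/t_i$, and $D(m)\asymp m^{1/2}(\log m)^{d-1}$. Apart from logarithms, $J_n^*$ has order $n^{-1/2}$ and $R_n$ has order $n^{-2/3}$, in every dimension.

**3. Characteristic functions with algebraic decrease.** Here the logarithms can be removed.

THEOREM. *Let $g$ satisfy* (A) *and the first part of* (B). *Suppose that, for some $p>d/2$, $|\Phi(t)|\le C|t|^{-p}$ and $D(m)\ge cm^{d/2p}$ for large $m$. Then*

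$$R_n\asymp\tilde R_n\asymp n^{-2p/(2p+d)},\qquad\text{whereas}\qquad J_n^*\asymp n^{-1+d/2p}. \tag{3.1}$$

Both spectral assumptions hold if $|t|^p|\Phi(t)|$ has a finite positive limit, which is the definition of algebraic decrease in [21].

PROOF. For $0\le2s<2p-d$,

$$\int|t|^{2s}\kappa_m\,d^*t\le\int|t|^{2s}\min(1,Cm|t|^{-2p})\,d^*t\le Cm^{(d+2s)/2p}.$$

Hence $D(m)\asymp m^{d/2p}$, and (B) and (S) hold for small $s>0$. Also $m_n\asymp n^{2p/(2p+d)}$. The result follows from (1.3), the lower bound in (2.13), and (2.5) with $m=m_n$.

EXAMPLES.

(1) For the gamma density of shape $p\ge1$, $R_n\asymp n^{-2p/(2p+1)}$.

(2) For the Laplace density, $R_n\asymp n^{-4/5}$. No kernel estimator has maximum risk of smaller order than $n^{-3/4}$.

(3) For the uniform density on a ball, the asymptotic formula for Bessel functions gives the assumptions with $p=(d+1)/2$. Thus $R_n\asymp n^{-(d+1)/(2d+1)}$, while $J_n^*\asymp n^{-1/(d+1)}$.

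Boundedness cannot simply be omitted. Consider the gamma density with $\frac12<p<1$. A translation by small $w$ changes it by at most $Cw^p$ in $L_1$, and by at least $cw^{2p-1}$ in squared $L_2$ norm. Testing two translates with $w=cn^{-1/p}$ gives $R_n\ge cn^{-(2p-1)/p}$. This exceeds the order in (3.1) when $p<2^{-1/2}$.

**4. Characteristic functions with faster decrease.** In 4A we show that the constants of [21] for exponential decrease are minimax constants. In 4B we locate the point at which the optimum kernel ceases to be efficient.

4A. *Exponential decrease and finite bandwidth.*

THEOREM. *If $g$ satisfies* (A) *or* (E), *and $nJ_n^*\sim c_1(\log n)^\beta$ for some $c_1,\beta>0$, then*

$$R_n\sim J_n^*. \tag{4.1}$$

*For every square integrable density $g$, with the value $\infty$ permitted,*

$$nR_n\to\int_{\Phi\ne0}d^*t. \tag{4.2}$$

PROOF. The upper bounds follow from (1.3). For (4.1), apply (2.1) with $m=n/(\log n)^{\beta+d+1}$, taking $L$ to be a large multiple of $\log n$ under (E). Then $D(m)\sim D(n)$.

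For (4.2), fix $\epsilon$ and $m$. Choose $L\ge L_0$ so that $Cm\tau(L)\le\frac12$ in case (a) of 2A. Then (2.1) holds for all large $n$. Finally let $m\to\infty$ and $\epsilon\to0$.

EXAMPLES. Suppose that $-\log|\Phi(t)|\sim\rho|t|^\gamma$, and let $v_d$ be the volume of the unit ball. Substitute $t=z(\log m/2\rho)^{1/\gamma}$ in (1.2). The integrand tends to the indicator of $|z|<1$, and dominated convergence applies. Under (A) or (E), therefore,

$$R_n\sim\frac{v_d}{(2\pi)^dn}\Big(\frac{\log n}{2\rho}\Big)^{d/\gamma}.$$

(1) For mixtures of the standard normal density on $\mathbb R^d$,

$$R_n\sim\frac{(\log n)^{d/2}}{(4\pi)^{d/2}\,\Gamma(1+d/2)\,n}.$$

(2) For standard Cauchy mixtures on the line, $R_n\sim(\log n)/(2\pi n)$. For standard logistic mixtures, $R_n\sim(\log n)/(2\pi^2n)$.

(3) For $g(x)=(1-\cos x)/(\pi x^2)$, (4.2) gives $nR_n\to1/\pi$.

4B. *A criterion for the efficiency of the optimum kernel.*

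THEOREM. *Let* (B) *and* (S) *hold. Suppose that $g$ has compact support or, more generally, satisfies* (A) *and* (2.11). *If $D$ is slowly varying, then*

$$R_n\sim\tilde R_n\sim1/m_n. \tag{4.3}$$

*Whether or not slow variation is assumed, $R_n\sim J_n^*$ if and only if*

$$D(mD(m))\sim D(m)\quad\text{as }m\to\infty. \tag{4.4}$$

PROOF. Let $D$ be slowly varying. Apply (2.1) with $m=m_n/\Lambda$ and (2.6) with $m=\Lambda m_n$. For large fixed $\Lambda$ we obtain

$$1-\epsilon\le\liminf m_nR_n\le\limsup m_n\tilde R_n\le1+\epsilon+C_\epsilon/\Lambda .$$

This proves (4.3).

By (2.11), $D(m)\to\infty$, so $J_n^*\sim D(n)/n$. If (4.4) holds, then $D$ is slowly varying and $D(m_n)\sim D(n)$. Hence (4.3) gives $R_n\sim J_n^*$.

Conversely, suppose that $R_n\sim J_n^*$, and put $a=\limsup\log D(m)/\log m\le1$. Then $m_n\ge n^{1/(1+a)-o(1)}$, and (2.13) gives $D(n)\le n^{a/(1+a)+o(1)}$. This forces $a=0$. We may therefore apply (2.6) with $m=n/D(n)^{1/2}$, obtaining

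$$(1-o(1))D(n)\le(1+\epsilon)D(n/D(n)^{1/2})+C_\epsilon D(n)^{1/2}.$$

Since $D(x')\sim D(x)$ whenever $x'\sim x$, it follows that $D(x/D(x)^{1/2})\sim D(x)$ for real $x\to\infty$. Using this twice gives $D(x/D(x))\sim D(x)$. For $x=mD(m)$ and large $m$ we have $x/D(x)\le m\le x$, and (4.4) follows.

EXAMPLE. Let $g$ be the density of $\sum_{j\ge1}2^{-j}U_j$, where the $U_j$ are independent and uniform on $[-1,1]$. It is infinitely differentiable and has compact support. Write $t=2^kx=e^u$ with $1\le x<2$. The product formula for $\Phi$ gives

$$-\log|\Phi(t)|^2=\frac{u^2}{\log2}-u-2\sum_{i=0}^{k-1}\log|\sin2^ix|+O(1).$$

The sum is never positive. By the ergodic theorem it equals $-k\log2+o(k)$ for almost every $x$.

Define $v=v(m)$ by $v^2/\log2+v=\log m$. Then $\kappa_m(ze^v)$ tends locally in measure to the indicator of $|z|<1$. For $|z|\ge2$ it is at most $C|z|\,|z/2|^{-2v/\log2}$. Hence $D(m)\sim e^v/\pi$, which is slowly varying, and (S) holds. Since $v(mD(m))-v(m)\to\frac12\log2$, (4.3) gives

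$$R_n/J_n^*\to2^{-1/2}.$$

**General conclusions.** Under the conditions stated, the minimum M.I.S.E. of kernel estimators at the single density $g$ determines, to within logarithmic factors, how well any method can estimate its mixtures. It does so through equation (1.4), and $J_n^*$ itself need not be the answer. With exponential decrease the optimum kernel is asymptotically minimax, constant included. With algebraic decrease it loses a power of $n$, and least squares attains the correct order. The change is marked by (4.4). The last example, whose characteristic function behaves roughly like $\exp(-c\log^2|t|)$, lies between the two cases: the kernel has the right order but not the right constant. We have assumed that $g$ is known, and have not determined the constant in the algebraic case.

REFERENCES

[1] BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

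[2] DAVIS, K. B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.* **5** 530–535.

[3] DONOHO, D. L., JOHNSTONE, I. M., KERKYACHARIAN, G. and PICARD, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

[4] EFROIMOVICH, S. YU. and PINSKER, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* **18** 175–189.

[5] GAO, F. and VAN DER VAART, A. (2016). Posterior contraction rates for deconvolution of Dirichlet–Laplace mixtures. *Electron. J. Statist.* **10** 608–627.

[6] GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[7] IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1982). Estimation of distribution density belonging to a class of entire functions. *Theory Probab. Appl.* **27** 551–562.

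[8] KIM, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20** 1802–1818.

[9] KIM, A. K. H. and GUNTUBOYINA, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Statist.* **16** 1461–1484.

[10] KUELBS, J. and LI, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* **116** 133–157.

[11] LIANG, T., RAKHLIN, A. and SRIDHARAN, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. Mach. Learn. Res.* **40** 1260–1285.

[12] MEIR, R. and ZHANG, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4** 839–860.

[13] NGUYEN, H. D., NGUYEN, T., WESTERHOUT, J. and GUO, X. (2025). Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612.

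[14] RIGOLLET, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* **12** 351–370.

[15] ROUSSEAU, J. and SCRICCIOLO, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.* **52** 1691–1715.

[16] SCHIPPER, M. (1996). Optimal rates and constants in $L_2$-minimax estimation of probability density functions. *Math. Methods Statist.* **5** 253–274.

[17] ŠIDÁK, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** 626–633.

[18] SIEGEL, J. W. and XU, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* **24** 481–537.

[19] TALAGRAND, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

[20] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

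[21] WATSON, G. S. and LEADBETTER, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34** 480–491.
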